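\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{The Sample Complexity of Manifold-Constrained\\
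Distributionally Robust Optimization with Smooth Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold-constrained Distributionally Robust Optimization (DRO), proposed by Saberi et al.\ for gradual domain adaptation, trains a classifier against an adversary that moves the data by a smooth mapping. Its finite-sample guarantee for linear classifiers, of order $\sqrt{d/n}$ up to logarithms, covers only translations. We determine how far this guarantee extends. We let the displacement be $\epsilon$-Lipschitz for a small $\epsilon$, fix a transport penalty $\gamma\ge4$, and let the class-conditional densities be within a factor $1\pm\kappa$ of a known Gaussian model, for an arbitrarily small constant $\kappa$. In high dimension, the number of labeled samples that is necessary and sufficient for excess robust risk $\alpha\ll\epsilon$ is then $d^{\tilde\Theta(\epsilon/\alpha)}$. The lower bound is information-theoretic, and it also holds for estimating the optimal robust risk. In contrast, $O(d/\alpha^2)$ samples suffice both against translations and against an unconstrained adversary. The upper bound rests on a dimension-free regularity theorem: near-optimal attacks are approximated by polynomials of degree $k$ with error $\epsilon\,\tilde O(1/k)$, whereas the standard bound for Lipschitz functions is $\epsilon/\sqrt k$.
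\end{abstract}

\section{Introduction}

In gradual domain adaptation, a classifier trained on labeled data has to follow a sequence of slowly shifting, unlabeled distributions. Saberi et al.~\cite{saberi} do this by making the current classifier robust to the next shift. Robustness to an entire Wasserstein ball is conservative, so they confine the adversary to a manifold of plausible distributions. In their general method, the constraint takes the form of a class $\cF$ of mappings whose Jacobians are close to the identity. The adversary applies one such mapping to the whole population and pays for the average displacement.

The statistical analysis of this method is known in one case. If $\cF$ consists of translations, the classifiers are linear and the data are Gaussian, the empirical minimizer has excess robust risk $\tilde O(\sqrt{d/n})$ \cite[Theorem~4.6]{saberi}. The same rate holds when $\cF$ contains all mappings, and neither case needs Gaussian data. The smooth mappings for which the method was designed lie between these two classes, so one might expect the same rate for them.

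We show that the rate for smooth mappings is logarithmic. Suppose that the displacement is $\epsilon$-Lipschitz and that the data are within an arbitrarily small constant factor of a Gaussian model. Treating the adversary as a translation gives excess risk $\epsilon+O(\sqrt{d/n})$. With $n=d^K$ samples and $d$ large, the best excess risk that any learner can guarantee lies between
\[
c\,\frac{\epsilon}{K}\qquad\text{and}\qquad C\,\frac{\epsilon\log^3K}{K}.
\]
Thus each halving of the excess risk roughly squares the required sample size. In particular, no bound of the form $\mathrm{poly}(d)\,n^{-c}$ holds for any fixed small $\epsilon>0$. The obstruction is already present in the first, fully labeled, domain.

The reason is that a smoothness constraint couples the displacements of different points. The robust risk is then no longer the mean of a loss, and it responds to high-degree components of the density that the sample does not reveal. For the lower bound, we hide a component of degree about $k$ near one of two tied classifiers, and show that the adversary gains $\Omega(\epsilon/k)$ from it. For the upper bound, we show that it cannot gain much more, because optimality forces an attack to be more regular than its Lipschitz constant requires.

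Section~\ref{sec:prev} discusses earlier work and Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} state the lower and upper bounds, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\subsection{Previous Works}\label{sec:prev}

Kumar et al.~\cite{kumar} and Wang et al.~\cite{wang} bound the error of gradual self-training. The closest work to ours is that of Saberi et al.~\cite{saberi}, from which we take the restricted objective and the class of smooth mappings. We know of no later finite-sample bound for this objective beyond translations, and of no lower bound for it.

Translations are class-wise versions of the universal perturbations of Moosavi-Dezfooli et al.~\cite{universal}. The unconstrained adversary gives penalized Wasserstein DRO, for which Blanchet and Murthy~\cite{blanchet} prove duality, and Sinha et al.~\cite{sinha} and Birrell and Shen~\cite{birrell} prove statistical guarantees. Ho-Nguyen and Wright~\cite{honguyen} relate its linear classification version to the ramp loss. Abdollahpoorrostam et al.~\cite{brenier} show that optimal adversarial maps in Wasserstein DRO are cyclically monotone. For norm-bounded perturbations, Cullina et al.~\cite{cullina} show that robustness does not raise the VC dimension of halfspaces, while Montasser et al.~\cite{montasser} construct other VC classes that cannot be learned properly and robustly. In the unconstrained and norm-bounded models, each point is attacked separately.

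Our lower bound is related in spirit to the difficulty of estimating Wasserstein distances, studied by Niles-Weed and Rigollet~\cite{nwr} and by Kato and Wang~\cite{kato}. Those results do not concern the choice of a halfspace. We use Ingster's $\chi^2$ method~\cite{ingster} to show indistinguishability. Our learner combines the minimum distance method of Yatracos~\cite{yatracos} with Hermite approximation, as used by Klivans et al.~\cite{kos}. Applied directly, these tools give the exponent $(\epsilon/\alpha)^2$. To improve it we use the evolution variational inequality of Ambrosio, Gigli and Savar\'e~\cite{ags}, whose links with Hopf--Lax operators are developed by Bakry, Gentil and Ledoux~\cite{bgl}. Kolesnikov~\cite{kolesnikov} and Fang and Nolot~\cite{fang} prove dimension-free Sobolev estimates for quadratic optimal transport, under differentiability assumptions on the densities that we do not make.

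\subsection{Notations and Definitions}

We write $|\cdot|$ for the Euclidean norm, $a_+=\max(a,0)$, and $\varphi,\Phi$ for the standard normal density and distribution function. A linear classifier is a unit vector $\theta\in\R^d$, where $d\ge4$. It errs on $(x,y)\in\R^d\times\{\pm1\}$ if $y\ip{\theta}{x}\le0$.

Three parameters are fixed throughout: a separation $L>0$, a tolerance $\kappa\in(0,1/2]$, and a penalty $\gamma\ge4$. The letters $c,C$ denote positive constants that depend only on $(L,\kappa,\gamma)$ and may change from line to line. We put $\Gamma=\mathcal N(Le_1,I_d)$.

The Ornstein--Uhlenbeck semigroup of a Gaussian measure $\mathcal N(\mu,I)$ is
\[
O_tf(z)=\E f\big(\mu+e^{-t}(z-\mu)+\sqrt{1-e^{-2t}}\,N\big),\qquad N\sim\mathcal N(0,I).
\]
It multiplies the Hermite component of degree $j$ by $e^{-tj}$. For a function on $\R^d$ or on a subspace, $O_t$ and the norms $\|\cdot\|_p$ refer to the corresponding marginal of $\Gamma$.

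\section{The Problem: DRO against Smooth Mappings}\label{sec:problem}

\begin{definition}[Restricted Robust Risk]
For $\epsilon\in[0,\infty)$, let $\cF_\epsilon$ be the class of mappings $(x,y)\mapsto(x+u_y(x),y)$, where $u_{+1},u_{-1}:\R^d\to\R^d$ are $\epsilon$-Lipschitz. In $\cF_\infty$ they are only required to be measurable. For a labeled distribution $P$, define
\[
R_\epsilon(\theta;P)=\sup_{\cF_\epsilon}\ \E_P\Big[\one\{y\ip{\theta}{X+u_y(X)}\le0\}-\gamma|u_y(X)|\Big].
\]
\end{definition}

This is the objective of \cite[Section~4.1]{saberi}. That paper describes smooth mappings through the eigenvalues of the Jacobian $J$, and its proofs use the condition as a bound on $\|J-I\|_{\mathrm{op}}$. We take the latter as the definition. Its Theorem~4.6 treats $\cF_0$. The next observation follows from standard VC theory.

\begin{proposition}[The Two Extreme Adversaries]\label{prop:ends}
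Let $\epsilon\in\{0,\infty\}$, and let $\widehat P$ be the empirical measure of $n$ samples from an arbitrary $P$. Then $\E\sup_\theta|R_\epsilon(\theta;\widehat P)-R_\epsilon(\theta;P)|\le C\sqrt{d/n}$.
\end{proposition}

If the data are known to be exactly Gaussian, a learner can simply estimate the mean. We therefore work in a small neighborhood of the Gaussian model.

\begin{definition}[Near-Gaussian Manifold]
Let $\cG$ be the set of probability measures $\nu$ on $\R^d$ with $|\mathrm d\nu/\mathrm d\Gamma-1|\le\kappa$. We identify $\nu$ with the law of $(X,y)=(yZ,y)$, where $Z\sim\nu$ and $y$ is an independent uniform sign. Put
\[
\err(\theta;\nu)=\nu(\ip\theta z\le0),\qquad R^*_\epsilon(\nu)=\inf_\theta R_\epsilon(\theta;\nu).
\]
The \emph{sample complexity} $n_\epsilon(\alpha)$ is the least $n$ for which some learner, given $n$ labeled samples from any $\nu\in\cG$, returns $\widehat\theta$ with $R_\epsilon(\widehat\theta;\nu)\le R_\epsilon^*(\nu)+\alpha$ with probability at least $2/3$. The learner may be randomized and knows all the parameters.
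\end{definition}

The choice $\nu=\Gamma$ is the Gaussian generative model of \cite{saberi}. Every member of $\cG$ satisfies the Gaussian isoperimetric inequality up to constants, and has a linear classifier with error at most $(1+\kappa)\Phi(-L)$. So the difficulty that we find is caused neither by poor expansion nor by poor separation.

Against a linear classifier, the adversary is described by one scalar function. Fix $\theta$. An \emph{attack} is an $\epsilon$-Lipschitz function $v:\R^d\to[0,\infty)$, and its \emph{payoff} is
\[
J_\nu(v)=\nu\big(\ip\theta z\le v(z)\big)-\gamma\int v\dd\nu .
\]
We call the two terms the \emph{reward} and the \emph{penalty}. An attack is \emph{short} if $v\le\epsilon$ everywhere and $v(z)=0$ whenever $|\ip\theta z|\ge2$.

\begin{lemma}[Reduction to Short Attacks]\label{lem:short}
Let $0<\epsilon\le1/2$ and $\nu\in\cG$. Then $R_\epsilon(\theta;\nu)=\sup_vJ_\nu(v)$, where $v$ ranges either over all attacks or over short attacks. In particular,
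\begin{equation}\label{eq:sandwich}
\err(\theta;\nu)\le R_0(\theta;\nu)\le R_\epsilon(\theta;\nu)\le\err(\theta;\nu)+\epsilon .
\end{equation}
\end{lemma}

By \eqref{eq:sandwich} and Proposition~\ref{prop:ends}, the translation estimator of \cite{saberi} shows that $n_\epsilon(\alpha)\le Cd/\alpha^2$ for $2\epsilon\le\alpha\le1$. Modeling the smooth part of the adversary matters only for smaller $\alpha$. The natural way to do so is to minimize $R_\epsilon(\theta;\widehat P)$, but in high dimension this removes the constraint altogether.

\begin{proposition}[The Empirical Objective Ignores the Constraint]\label{prop:plugin}
Let $0<\epsilon\le1/2$, $\nu\in\cG$, $d\ge(\epsilon\gamma)^{-2}$ and $n\le e^{d/64}$. With probability at least $1-2e^{-d/32}$, we have $R_\epsilon(\theta;\widehat P)=R_\infty(\theta;\widehat P)$ for all $\theta$. On the other hand, $R_\infty(\theta;\nu)-R_\epsilon(\theta;\nu)\ge c-\epsilon$ for all $\theta$.
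\end{proposition}

\section{A Lower Bound near Gaussian Generative Models}\label{sec:lower}

Our main result shows that no other estimator restores a polynomial rate.

\begin{theorem}[Lower Bound for Every Learner]\label{thm:lower}
There are constants $\epsilon_0,c_0,C_0>0$, depending only on $(L,\kappa,\gamma)$, with the following property. Let $0<\epsilon\le\epsilon_0$, let $k\ge3$ be odd, and suppose that
\[
m:=\Big\lfloor\frac{d-3}{k}\Big\rfloor\ge C_0\frac{k^2}{\epsilon^2}
\qquad\text{and}\qquad n\le\frac{m^{k/2}}{10}.
\]
\begin{enumerate}
\item[(i)] For every learner $\widehat\theta$ that uses $n$ labeled samples, there is $\nu\in\cG$ such that
$R_\epsilon(\widehat\theta;\nu)>R^*_\epsilon(\nu)+c_0\epsilon/k$ with probability greater than $1/3$.
\item[(ii)] For every estimator $\widehat R$ that uses $n$ labeled samples, there is $\nu\in\cG$ such that
$|\widehat R-R^*_\epsilon(\nu)|>c_0\epsilon/k$ with probability greater than $1/3$.
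\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $k$ is arbitrary, the sample complexity is not polynomial in $d$ and $1/\alpha$. The theorem also allows $k$ to grow: for fixed $\epsilon$, an accuracy of order $d^{-1/3}$ already requires $\exp(\Omega(d^{1/3}))$ samples. Part (ii) is relevant because the algorithm of \cite{saberi} chooses each radius from the optimal robust loss of the previous step. The penalized version of that loss obeys the same lower bound as the classifier.

The scale $\epsilon/k$ comes from the following balance. The hidden component oscillates over distances of order $1/\sqrt k$. By following it with amplitude $\delta$, the adversary gains an amount of order $\delta$. This adds a gradient of size $\delta\sqrt k$, but in directions orthogonal to the gradient of the original attack. The Lipschitz constant therefore grows only by $O(\delta^2k/\epsilon)$, and scaling it back costs the same order. The net gain is largest at $\delta\asymp\epsilon/k$.

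\section{Regularity of Optimal Attacks and a Matching Upper Bound}\label{sec:upper}

Fix $\theta$ and write $z=s\theta+w$ as $(s,w)$, with $w\in\theta^\perp$. For an attack $v$ with $\epsilon\le1/2$, the function $s\mapsto s-v(s,w)$ is strictly increasing. Hence $\{s\le v(s,w)\}=\{s\le b(w)\}$ for a function $b$, which we call the \emph{boundary} of $v$.

An $\epsilon$-Lipschitz function moves by $O(\epsilon\sqrt t)$ in $L^1$ under $O_t$. Near-optimal attacks move much less.

\begin{theorem}[Dimension-Free Regularity]\label{thm:reg}
Let $\nu\in\cG$, $0<\epsilon\le1/2$ and $0<t\le1/100$. If $v$ is a short attack with boundary $b$ and $J_\nu(v)\ge R_\epsilon(\theta;\nu)-\epsilon t$, then
\[
\|v-O_tv\|_1+\|b-O_tb\|_1\le C\epsilon\,t\log^2(1/t).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The density of $\nu$ need not be continuous.

\subsection{Non-Asymptotic Guarantee}

Let $\disc_k(\nu,\nu')=\sup_p|\nu(p\ge0)-\nu'(p\ge0)|$, where $p$ ranges over polynomials on $\R^d$ of degree at most $k$. Algorithm~\ref{alg} projects the sample onto the manifold in this distance before it runs DRO.

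\begin{algorithm}[h]
\DontPrintSemicolon
\caption{DRO after a Degree-$k$ Projection}\label{alg}
\KwIn{labeled samples $(X_i,y_i)_{i\le n}$ and a degree $k$}
$\widehat\nu\leftarrow$ the empirical measure of $y_1X_1,\dots,y_nX_n$\;
$\widetilde\nu\leftarrow$ a minimizer of $\disc_k(\cdot,\widehat\nu)$ over $\cG$, up to an additive $1/n$\;
$\widehat\theta\leftarrow$ a minimizer of $R_\epsilon(\cdot;\widetilde\nu)$, up to an additive $1/n$\;
\KwResult{$\widehat\theta$}
\end{algorithm}

\begin{theorem}[Generalization Bound for Smooth Mappings]\label{thm:upper}
For $0<\epsilon\le1/2$, $k\ge2$ and every $\nu\in\cG$, Algorithm~\ref{alg} satisfies
\[
\E\sup_\theta\big|R_\epsilon(\theta;\widetilde\nu)-R_\epsilon(\theta;\nu)\big|
\le C\left(\frac{\epsilon\log^3k}{k}+\sqrt{\frac1n\binom{d+k}{k}}\right).
\]
The same bound holds for $\E R_\epsilon(\widehat\theta;\nu)-R^*_\epsilon(\nu)$.
\end{theorem}

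Together, the two bounds determine the exponent of the sample complexity up to a polylogarithmic factor.

\begin{corollary}[Sample Complexity]\label{cor:main}
If $0<\epsilon\le\epsilon_0$, $0<\alpha\le c\epsilon$ and $d\ge\alpha^{-4}$, then
\[
d^{\,c\,\epsilon/\alpha}\ \le\ n_\epsilon(\alpha)\ \le\ d^{\,C(\epsilon/\alpha)\log^3(\epsilon/\alpha)},
\]
whereas $n_0(\alpha)$ and $n_\infty(\alpha)$ are at most $Cd/\alpha^2$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

Restricting a Wasserstein adversary to smooth mappings lowers the robust risk, but makes its minimizer much harder to learn. Near a Gaussian model, $d^K$ samples improve on the $O(\epsilon)$ guarantee of the translation estimator by a factor $\tilde\Theta(K)$, and no learner does better.

Our results concern linear classifiers and the penalized objective with $\gamma\ge4$, which is a regime of small shifts. We have not treated smaller penalties or a hard transport budget. Algorithm~\ref{alg} is not claimed to be computationally efficient, and we do not know whether the factor $\log^3(\epsilon/\alpha)$ in the exponent is needed.

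\appendix

\section{Proofs for the Theorems and Corollaries}

We use the following standard results \cite{blm,vershynin}.
\begin{itemize}
\item For a function $F$ of a standard Gaussian vector, $\operatorname{Var}F\le\E|\nabla F|^2$ (the Poincar\'e inequality) and $\E e^{F-\E F}\le e^{\Lip(F)^2/2}$ (Gaussian concentration).
\item An $M\times m$ standard Gaussian matrix has operator norm at most $\sqrt M+\sqrt m+r$, except with probability $e^{-r^2/2}$.
\item Over a class of sets of VC dimension $N$, the expected uniform deviation of the empirical measure is at most $C\sqrt{N/n}$.
\end{itemize}
The definition of $O_t$ and its action on Hermite components give
\begin{equation}\label{eq:ou}
\Lip(O_tf)\le\|f\|_\infty/\sqrt{2t},\qquad \|f-O_tf\|_2^2\le t\,\E|\nabla f|^2 .
\end{equation}

We also record some facts about the coordinates $z=(s,w)$. Under $\Gamma$, the variables $s$ and $w$ are independent and $s\sim\mathcal N(L\theta_1,1)$. Its density is at most $0.4$ everywhere and at least $\varphi(L+1)$ on $[0,1]$. If $v$ is an attack and $\epsilon\le1/2$, then $s\mapsto s-v(s,w)$ has slope at least $1/2$. Therefore
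\begin{equation}\label{eq:density}
s-v(s,w)\ \text{ has density at most $2$ under every }\nu\in\cG .
\end{equation}
The boundary $b$ of $v$ is continuous and satisfies $v(b(w),w)=b(w)$. It takes values in $[0,\epsilon]$ if $v$ is short. For any continuous $b$ with values in $[0,\epsilon]$, define the \emph{cone envelope}
\[
\cC_b(z)=\max_{w'}\big\{b(w')-\epsilon\,|z-(b(w'),w')|\big\}.
\]
It is $\epsilon$-Lipschitz, is at most $\epsilon$, and satisfies $\cC_b(s,w)\ge s$ whenever $s\le b(w)$. If $b$ is the boundary of $v$, then $\cC_b\le v$.

\subsection{The two propositions}

\begin{proof}[Proof of Proposition~\ref{prop:ends}]
For $\epsilon=0$, a translation with $\gamma|u_y|>1$ is no better than $u_y=0$. So we may assume $\gamma|u_y|\le1$, under both $P$ and $\widehat P$. The objective is then a combination, with coefficients in $[-1,1]$, of the probabilities of four sets of the form (affine halfspace or $\R^d$)${}\times\{y\}$. These sets have VC dimension $O(d)$. For $\epsilon=\infty$, pointwise maximization gives
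\begin{equation}\label{eq:ramp}
R_\infty(\theta;P)=\E_P\big(1-\gamma(y\ip\theta X)_+\big)_+=\int_0^1P\big(y\ip\theta X\le r/\gamma\big)\dd r .
\end{equation}
In both cases the VC bound applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Let $Z_i=y_iX_i$. For $i\ne j$, the probability that $|Z_i-Z_j|<\sqrt d$ is at most $\frac94\Pr(\chi^2_d\le d/2)\le\frac94e^{-d/16}$. By a union bound, all pairwise distances are at least $\sqrt d$ with the stated probability. On this event fix $\theta$. The optimal unconstrained adversary moves $X_i$ by $-y_iv_i\theta$ for some $v_i\in[0,1/\gamma]$. As $1/\gamma\le\epsilon\sqrt d$, the assignment $Z_i\mapsto v_i$ is $\epsilon$-Lipschitz, so it extends to an attack $v$. The mapping with $u_y(x)=-y\,v(yx)\theta$ lies in $\cF_\epsilon$ and attains $R_\infty(\theta;\widehat P)$.

Finally, \eqref{eq:ramp} gives $R_\infty(\theta;\nu)\ge\err(\theta;\nu)+\frac12\nu(0<s\le\frac1{2\gamma})\ge\err(\theta;\nu)+c$. Now use \eqref{eq:sandwich}.
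\end{proof}

\subsection{The lower bound}\label{app:lower}

From now on we write $R$ and $R^*$ for $R_\epsilon$ and $R_\epsilon^*$. The construction uses three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first gives a base distribution with two tied classifiers.

\begin{lemma}\label{lem:base}
There are an angle $\phi\in(0,\pi/2)$ and a Lipschitz function $\rho_0(z_1,z_2)$, depending only on $(L,\kappa)$, with the following properties. The function $\rho_0$ is even in $z_2$, it satisfies $|\rho_0-1|\le\kappa/2$, and $\nu_0=\rho_0\Gamma$ is a probability measure. Put $\theta_\pm=\cos\phi\,e_1\pm\sin\phi\,e_2$. For every $\zeta>0$ there is $g(\zeta)>0$, independent of $d$, such that
\[
\min\{|\theta-\theta_+|,|\theta-\theta_-|\}\ge\zeta
\quad\Longrightarrow\quad
\err(\theta;\nu_0)\ge\min_{\theta'}\err(\theta';\nu_0)+g(\zeta).
\]
\end{lemma}

The second gives the hidden component. Split the coordinates $z_4,\dots,z_{3+km}$ into blocks $z^1,\dots,z^k\in\R^m$. For a tensor $G\in(\R^m)^{\otimes k}$ with independent standard normal entries, define
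\[
p_G(z)=m^{-k/2}\ip{G}{z^1\otimes\dots\otimes z^k},\qquad \xi_G=\sin p_G .
\]
Since $k$ is odd, $\xi_G$ is an odd function of $(z_4,\dots,z_d)$, and so has mean zero under $\Gamma$.

\begin{lemma}\label{lem:tensor}
Call $G$ \emph{good} if $\|\xi_G\|_2^2\ge1/4$ and $\|\partial_u\xi_G\|_2^2\le9/m$ for every unit vector $u$. If $k\ge3$ and $m\ge Ck$, then $G$ is good with probability at least $0.9$. Moreover, for an independent copy $G'$ and every $a\in\R$,
\[
\E\exp\Big(a\int\xi_G\,\xi_{G'}\dd\Gamma\Big)\le\exp\big(a^2m^{-k}/2\big).
\]
\end{lemma}

We place this component close to the decision boundary of one of $\theta_\pm$ and far from that of the other. Choose $x_+\in\spn(e_1,e_2)$ with $\ip{\theta_+}{x_+}=0$ and $\ip{\theta_-}{x_+}=4$. Let $x_-$ be its mirror image under $z_2\mapsto-z_2$. For a constant $\eta\in(0,1/2]$, put
\[
Q_\pm=\big\{z:\ |\ip{\theta_\pm}{z}|\le\eta,\ \ |(z_1,z_2,z_3,0,\dots,0)-x_\pm|\le1\big\}.
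\]
Each set $Q\in\{Q_+,\,Q_-,\,Q_+\cup Q_-\}$ depends only on the first three coordinates and has $\Gamma(Q)\le2\eta$. Define
\[
\nu_{Q,G}=\Big(\rho_0+\frac\kappa2\,\one_Q\,\xi_G\Big)\Gamma\ \in\ \cG .
\]
Fix a constant $\zeta>0$ with $\zeta(|x_+|+1)\le\eta/2$ and $2\zeta<|\theta_+-\theta_-|$. The caps $B_\pm=\{\theta:|\theta-\theta_\pm|\le\zeta\}$ are then disjoint.

\begin{lemma}\label{lem:gain}
The constants $\eta,\epsilon_0,C_0$ and $c_0\le1$ can be chosen so that the following holds under the hypotheses of Theorem~\ref{thm:lower}, for every good $G$ and each of the three sets $Q$.
\begin{enumerate}
\item[(a)] For every $\theta$, we have $\err(\theta;\nu_{Q,G})\ge\err(\theta;\nu_0)-\epsilon$.
\item[(b)] If $\sigma\in\{+,-\}$, $Q\supseteq Q_\sigma$ and $\theta\in B_\sigma$, then $R(\theta;\nu_{Q,G})\ge R(\theta;\nu_0)+3c_0\epsilon/k$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
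Put $\alpha=c_0\epsilon/k\le\epsilon$, and decrease $\epsilon_0$ so that $5\epsilon_0\le g(\zeta)$.

\emph{Step 1: classifiers with high risk.} Let $G$ be good. For $\theta\notin B_+\cup B_-$, Lemma~\ref{lem:gain}(a), Lemma~\ref{lem:base} and \eqref{eq:sandwich} give
\[
R(\theta;\nu_{Q,G})\ge\min_{\theta'}\err(\theta';\nu_0)+g(\zeta)-\epsilon\ge R^*(\nu_0)+3\epsilon .
\]
Together with Lemma~\ref{lem:gain}(b), this yields
\begin{equation}\label{eq:high}
R(\theta;\nu_{Q_+,G})\ge R^*(\nu_0)+3\alpha\quad\text{for }\theta\notin B_-,
\qquad R^*(\nu_{Q_+\cup Q_-,G})\ge R^*(\nu_0)+3\alpha .
\end{equation}

\emph{Step 2: a classifier with low risk.} Choose $\theta^*$ with $R(\theta^*;\nu_0)\le R^*(\nu_0)+\alpha$. By \eqref{eq:sandwich}, its error under $\nu_0$ is within $2\epsilon$ of the minimum, so $\theta^*\in B_+\cup B_-$. The measure $\nu_0$ is invariant under $z_2\mapsto-z_2$ and under rotations of $(z_3,\dots,z_d)$. We may therefore assume that $\theta^*\in B_-\cap\spn(e_1,e_2,e_3)$. On $Q_+$ we then have
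\[
\ip{\theta^*}{z}\ge4-1-\zeta(|x_+|+1)>2 .
\]
So a short attack on $\theta^*$ receives neither reward nor penalty on $Q_+$. By Lemma~\ref{lem:short}, $R(\theta^*;\nu_{Q_+,G})=R(\theta^*;\nu_0)$. In view of \eqref{eq:high}, every classifier with excess risk at most $\alpha$ under $\nu_{Q_+,G}$ lies in $B_-$. By symmetry, every such classifier under $\nu_{Q_-,G}$ lies in $B_+$.

\emph{Step 3: indistinguishability.} The labels are independent of the $Z_i$, so they only supply randomness to the learner. Let $M_Q=\E_G\,\nu_{Q,G}^{\otimes n}$ and $a=\frac{\kappa^2}4\int_Q\rho_0^{-1}\dd\Gamma\le1$. By Lemma~\ref{lem:tensor},
\[
1+\chi^2(M_Q\,\|\,\nu_0^{\otimes n})
=\E\Big(1+a\int\xi_G\xi_{G'}\dd\Gamma\Big)^n
\le\exp(n^2m^{-k}/2)\le e^{1/200}.
\]
Hence the total variation distance between $M_Q$ and $\nu_0^{\otimes n}$ is at most $1/20$.

Suppose that a learner violates (i). Under $M_{Q_+}$ its output lies in $B_-$ with probability at least $0.9\cdot\frac23=0.6$. Under $\nu_0^{\otimes n}$ it therefore lies in $B_-$ with probability at least $0.55$. The same holds for $B_+$, which is impossible because the caps are disjoint.

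Suppose that an estimator violates (ii). By \eqref{eq:high} and the same argument with $Q=Q_+\cup Q_-$, the event $\widehat R\ge R^*(\nu_0)+2\alpha$ has probability at least $0.55$ under $\nu_0^{\otimes n}$. This contradicts the accuracy of $\widehat R$ on $\nu_0$.
\end{proof}

\subsection{The upper bound}\label{app:upper}

For $0<t\le1/100$ and $r\ge0$, put $\Delta(r)=\sqrt{r^2+\tau}-r+2t$, where $\tau=6t\log(1/t)$. This function is decreasing, and $2t\le\Delta(r)\le2t+\min\{\sqrt\tau,\tau/(2r)\}$. Splitting the range at $r=\sqrt\tau$ and $r=1$ shows that
\begin{equation}\label{eq:Delta}
\E\,\Delta(D)\le Ct\log^2(1/t)\qquad\text{for every random variable $D\ge0$ with density at most $8$.}
\end{equation}
The next lemma says that smoothing nearly preserves upper bounds by cones and hyperboloids, for most positions of the center.

\begin{lemma}\label{lem:cone}
Consider a Gaussian measure with identity covariance on a Euclidean space. Let $f$ be bounded and continuous, let $\ell>0$, and let $0<t\le1/100$. There is a Borel set $S$ of measure at least $1-t^2$ such that the following holds for all $z_0\in S$, $a_0\in\R$ and $h\ge0$. With $r(z)=\sqrt{h^2+|z-z_0|^2}$,
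\[
f\le a_0+\ell r\ \text{ everywhere}\quad\Longrightarrow\quad O_tf\le a_0+\ell r+\ell\Delta(r)\ \text{ everywhere}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Since $O_t$ preserves means, the positive and negative parts of $f-O_tf$ have equal integrals. It thus suffices to bound $\|(v-O_tv)_+\|_1$ and $\|(O_tb-b)_+\|_1$. For the first we compare $v$ with a smaller attack, and for the second with a larger one.

\emph{The attack.} Apply Lemma~\ref{lem:cone} on $\R^d$ with $f=-v$, $\ell=\epsilon$, $a_0=-v(z_0)$ and $h=0$. For $z_0\in S$ and all $z$, it gives
\[
O_tv(z)\ge v(z_0)-\epsilon\big(r+\Delta(r)\big),\qquad r=|z-z_0| .
\]
The right side is $2\epsilon$-Lipschitz in $z_0$, and $\Delta\ge2t$. Hence
\begin{equation}\label{eq:nearS}
O_tv(z)\ge v(z_0)-\epsilon r-2\epsilon\Delta(r)\qquad\text{whenever }\operatorname{dist}(z_0,S)\le t .
\end{equation}
Let $W$ be the closed set of those $w$ for which $\operatorname{dist}((b(w),w),S)\le t$. If $w\notin W$, the segment $[b(w),b(w)+t]\times\{w\}$ misses $S$. By Fubini's theorem, $t\,\varphi(L+1)\,\Gamma(w\notin W)\le t^2$, so $\Gamma(w\notin W)\le Ct$. Define the attack
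\[
v'(z)=\Big(\sup_{w'\in W}\big\{b(w')-\epsilon|z-(b(w'),w')|\big\}\Big)_+\ \le\ v(z).
\]
Its boundary equals $b$ on $W$, and both boundaries lie in $[0,\epsilon]$. Therefore
\[
J_\nu(v')\ge J_\nu(v)-C\epsilon t+\gamma\int(v-v')\dd\nu .
\]
By near-optimality, $J_\nu(v')\le J_\nu(v)+\epsilon t$. As $\nu\ge\Gamma/2$, we obtain $\|v-v'\|_1\le C\epsilon t$.

Let $z=(s,w)$ satisfy $v'(z)>0$. The supremum defining $v'(z)$ is attained at some $w'$. Put $z_0=(b(w'),w')$ and $r=|z-z_0|$. Then $v'(z)=v(z_0)-\epsilon r$, and $|s-v'(z)|\le|s-b(w')|+\epsilon r\le2r$. By \eqref{eq:nearS},
\[
v'(z)-O_tv(z)\le2\epsilon\,\Delta\big(|s-v'(z)|/2\big).
\]
This also holds if $v'(z)=0$, because $O_tv\ge0$. By \eqref{eq:density} and \eqref{eq:Delta}, the right side has mean at most $C\epsilon t\log^2(1/t)$. Adding $\|v-v'\|_1$ gives the bound on $\|(v-O_tv)_+\|_1$.

\emph{The boundary.} Let $\bar b=O_tb$, which takes values in $[0,\epsilon]$. Now let $S\subseteq\theta^\perp$ be the set given by Lemma~\ref{lem:cone} for $f=b$ and $\ell=\epsilon/\sqrt{1-\epsilon^2}$. Fix $z=(s,w)$ with $w\in S$, and put $D=s-v(z)$. For each $w'$, the function
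\[
\Psi_{w'}(\lambda)=\lambda-\epsilon\sqrt{(s-\lambda)^2+|w-w'|^2}
\]
is increasing, with slope in $[1-\epsilon,1+\epsilon]$. Solving a quadratic equation shows that it takes the value $v(z)$ at
\[
\lambda^*(w')=v(z)-\ell^2D+\ell\sqrt{h^2+|w-w'|^2},\qquad h=\frac{|D|}{\sqrt{1-\epsilon^2}} .
\]
The inequality $\cC_b(z)\le v(z)$ says that $\Psi_{w'}(b(w'))\le v(z)$ for all $w'$. That is, $b\le\lambda^*$ everywhere. Lemma~\ref{lem:cone} then gives $\bar b\le\lambda^*+\ell\Delta(|D|)$ everywhere, since $\Delta$ is decreasing and $h\ge|D|$. Applying $\Psi_{w'}$ and maximizing over $w'$, we get
\[
\cC_{\bar b}(z)\le v(z)+(1+\epsilon)\ell\,\Delta(|D|)\le v(z)+2\epsilon\,\Delta(|s-v(z)|).
\]
For $w\notin S$ we use $\cC_{\bar b}\le\epsilon$. By \eqref{eq:density} and \eqref{eq:Delta}, the attack $v''=\max(v,\cC_{\bar b})$ thus satisfies $\|v''-v\|_1\le C\epsilon t\log^2(1/t)$. Its boundary is at least $\max(b,\bar b)$. By near-optimality,
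\[
\epsilon t\ge J_\nu(v'')-J_\nu(v)\ge\tfrac12\varphi(L+1)\,\|(\bar b-b)_+\|_1-\tfrac32\gamma\,\|v''-v\|_1 ,
\]
which gives the bound on $\|(\bar b-b)_+\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that for all $\nu,\nu'\in\cG$ and all $\theta$,
\begin{equation}\label{eq:stable}
R(\theta;\nu)\le R(\theta;\nu')+C\epsilon\frac{\log^3k}{k}+(1+\gamma\epsilon)\disc_k(\nu,\nu').
\end{equation}
Put $t=(\log k)/k$. If $t>1/100$, then $k$ is bounded and \eqref{eq:stable} follows from \eqref{eq:sandwich}. Otherwise, take a short attack $v$ with $J_\nu(v)\ge R(\theta;\nu)-\epsilon t$, and let $b$ be its boundary. Let $p$ and $q$ be the Hermite truncations of $O_tv$ and $O_tb$ to degree $k$. Each truncation error is at most $e^{-tk}\epsilon=\epsilon/k$ in $L^2$. By Theorem~\ref{thm:reg},
\[
\|v-p\|_1+\|b-q\|_1\le C\epsilon\log^3k/k .
\]
Clipping $p$ to $[0,\epsilon]$ does not increase its distance from $v$. So for every $\pi\in\cG$, the payoff $J_\pi(v)$ is within $C\epsilon\log^3k/k$ of
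\[
\pi\big(q(w)-s\ge0\big)-\gamma\int_0^\epsilon\pi(p-r\ge0)\dd r .
\]
The values of this expression at $\pi=\nu$ and $\pi=\nu'$ differ by at most $(1+\gamma\epsilon)\disc_k(\nu,\nu')$. Since $J_{\nu'}(v)\le R(\theta;\nu')$, this proves \eqref{eq:stable}.

In Algorithm~\ref{alg} we may select $\widetilde\nu$ from a countable subset of $\cG$ that is dense in total variation, which makes the output measurable. The triangle inequality gives $\disc_k(\widetilde\nu,\nu)\le2\disc_k(\widehat\nu,\nu)+1/n$. The sets $\{p\ge0\}$ have VC dimension at most $\binom{d+k}{k}$, the dimension of the space of polynomials. The first claim follows from the VC bound and from \eqref{eq:stable}, used in both directions. The excess risk of $\widehat\theta$ is at most $2\sup_\theta|R(\theta;\widetilde\nu)-R(\theta;\nu)|+1/n$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
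For the lower bound, let $k$ be the largest odd integer with $k\le c_0\epsilon/\alpha$. If $\alpha/\epsilon$ is small enough, then $k\ge\max\{3,c_0\epsilon/(2\alpha)\}$. Since $k\le1/\alpha$ and $d\ge\alpha^{-4}$, we also have
\[
m\ge\alpha d/2\ge\max\{\sqrt d,\ C_0\alpha^{-2}\}\ge C_0k^2/\epsilon^2 .
\]
Theorem~\ref{thm:lower} gives $n_\epsilon(\alpha)>d^{k/4}/10\ge d^{c\epsilon/\alpha}$.

For the upper bound, apply Theorem~\ref{thm:upper} with $k=\lceil C(\epsilon/\alpha)\log^3(\epsilon/\alpha)\rceil$ and $n=\lceil C(d+1)^k/\alpha^2\rceil$. The expected excess risk is then at most $\alpha/3$, and Markov's inequality applies. The bounds on $n_0$ and $n_\infty$ follow in the same way from Proposition~\ref{prop:ends}.
\end{proof}

\section{Proofs for the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Given $u_y$, the function $v(z)=|u_y(yz)|$ is an attack. If the point $x=yz$ is misclassified after being moved, then $\ip\theta z\le v(z)$. So the objective, conditioned on $y$, is at most $J_\nu(v)$. Conversely, for any attack $v$, the choice $u_y(x)=-y\,v(yx)\theta$ attains $J_\nu(v)$. Hence $R_\epsilon(\theta;\nu)=\sup_vJ_\nu(v)$.

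Let $\rho=\mathrm d\nu/\mathrm d\Gamma$ and $\mu=L\theta_1$. For $a\ge0$, define the tent function $\Lambda_a(s)=(a-\epsilon|s-a|)_+$. It is nondecreasing in $a$, at rate at least $1/2$ on the set $|s-a|<a/\epsilon$. Its payoff on the line through $w$ is
\[
j_w(a)=\int\big(\one\{s\le a\}-\gamma\Lambda_a(s)\big)\rho(s,w)\varphi(s-\mu)\dd s .
\]
We have $\varphi(x+r)+\varphi(x-r)\ge2\varphi(x)e^{-r^2/2}$ and $\int_{-1}^1e^{-r^2/2}\dd r\ge5/3$. Thus, for almost every $a\ge\epsilon$,
\[
j_w'(a)\le\frac32\varphi(a-\mu)-\frac\gamma4\int_{-1}^1\varphi(a-\mu+r)\dd r\le\varphi(a-\mu)\Big(\frac32-\frac{5\gamma}{12}\Big)<0 .
\]
Now let $v$ be an attack with boundary $b$, and consider the short attack $v'=\min(v,\Lambda_\epsilon(s))$. On a line with $b(w)\le\epsilon$, it has the same reward as $v$ and no larger penalty. On a line with $b(w)>\epsilon$, the Lipschitz property gives $v\ge\Lambda_{b(w)}\ge\Lambda_\epsilon$. There the payoff of $v$ is at most $j_w(b(w))\le j_w(\epsilon)$, which is the payoff of $v'$. So $J_\nu(v')\ge J_\nu(v)$.

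A short attack has payoff at most $\nu(s\le\epsilon)\le\err(\theta;\nu)+\epsilon$, which gives \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Choose a smooth, compactly supported $\psi:\R\to\R$ that has mean zero under $\mathcal N(L,1)$ and satisfies
\[
\psi(0)=0,\qquad\psi'(0)<-L,\qquad\|\psi\|_\infty<\min\big\{\kappa/4,\ \tfrac14-\tfrac12\Phi(-L)\big\}.
\]
Let $\nu_1=(1+\psi(z_1))\Gamma$, and let $F$ be the distribution function of $z_1$ under $\nu_1$. Then $F''(0)=\varphi(L)(\psi'(0)+L)<0$. The error $\err(\theta;\nu_1)$ is a continuous function of the angle $\vartheta$ between $\theta$ and $e_1$. For small $\vartheta$, with $N$ standard normal, it equals
\[
\E F(N\tan\vartheta)=F(0)+\tfrac12F''(0)\vartheta^2+o(\vartheta^2).
\]
So $\vartheta=0$ is not a minimizer. No $\vartheta\ge\pi/2$ is a minimizer either, since its error is at least $\frac12-\|\psi\|_\infty>\Phi(-L)+\|\psi\|_\infty\ge F(0)$. Let $\phi\in(0,\pi/2)$ be the smallest minimizing angle.

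Put $\chi(z)=\big(\min\{1,\ip{\theta_+}z,\ip{\theta_-}z\}\big)_+$. Choose $\beta_1,\beta_2\in(0,\kappa/4]$ such that $\beta_1\int\chi(z)\dd\Gamma=\beta_2\int\chi(-z)\dd\Gamma=:M$, and set
\[
\rho_0(z)=1+\psi(z_1)+\beta_1\chi(z)-\beta_2\chi(-z).
\]
This function has the stated regularity, symmetry, range and integral. Its last two terms contribute at least $-M$ to $\err(\theta;\nu_0)$. Equality holds exactly when $\ip\theta\cdot\ge0$ on the open cone $\{\chi>0\}$, that is, when $\theta$ is a nonnegative combination of $\theta_+$ and $\theta_-$. Apart from $\theta_\pm$, all such unit vectors make an angle smaller than $\phi$ with $e_1$, so they do not minimize $\err(\cdot;\nu_1)$. Hence $\theta_\pm$ are the only minimizers of $\err(\cdot;\nu_0)$.

By rotating $(z_3,\dots,z_d)$, it suffices to prove the last claim for $\theta\in\spn(e_1,e_2,e_3)$. Continuity and compactness then give $g(\zeta)>0$, independent of $d$.
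\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
The monomials of $p_G$ are orthonormal, so $\|\xi_G-\xi_{G'}\|_2\le\|p_G-p_{G'}\|_2=m^{-k/2}|G-G'|$. For fixed $G'$, the function $G\mapsto\int\xi_G\xi_{G'}\dd\Gamma$ is therefore $m^{-k/2}$-Lipschitz. It is odd in $G$, so its mean is zero. Gaussian concentration gives the exponential bound.

For fixed $z$, the variable $p_G(z)$ is centered normal with variance $V=\prod_l(|z^l|^2/m)$. Hence $\E_G\|\xi_G\|_2^2=\frac12\int(1-e^{-2V})\dd\Gamma$. Under $\Gamma$, the variable $V$ has mean $1$ and variance $(1+2/m)^k-1$. As $\frac12(1-e^{-2})>0.43$, we get $\E_G\|\xi_G\|_2^2\ge0.4$ for $m\ge Ck$. The function $G\mapsto\|\xi_G\|_2^2$ is $2m^{-k/2}$-Lipschitz, so its variance is at most $4m^{-k}$. By Chebyshev's inequality, it is at least $1/4$ with probability at least $0.95$.

Let $G_{(l)}$ be the $m^{k-1}\times m$ matrix obtained by flattening $G$ along its $l$th index, and let $u^l$ be the $l$th block of $u$. Derivatives of $p_G$ along different blocks involve disjoint sets of monomials. Thus
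\[
\|\partial_u\xi_G\|_2^2\le\|\partial_up_G\|_2^2=m^{-k}\sum_{l=1}^k|G_{(l)}u^l|^2 .
\]
Except with probability $ke^{-m/2}\le0.05$, every $G_{(l)}$ has operator norm at most $3m^{(k-1)/2}$. The right side is then at most $9/m$ for all unit vectors $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
We choose $\eta$ in Step 3, then $\epsilon_0$ in Step 5, and $C_0$ last.

\emph{Step 1: reduction to four dimensions.} Given $\theta$, choose a unit vector $u\in\spn(e_4,\dots,e_d)$ such that $\theta\in H:=\spn(e_1,e_2,e_3,u)$. Write $z=(x,\omega)\in H\times H^\perp$. Let $\bar\xi(\omega)$ be the Gaussian average of $\xi_G$ over the coordinate along $u$. The Poincar\'e inequality in that coordinate gives $\|\xi_G-\bar\xi\|_2\le3/\sqrt m$. The function $\bar\xi$ is odd, and
\[
|\bar\xi|\le1,\qquad\E\bar\xi^2\ge\frac14-\frac9m\ge\frac15,\qquad\E|\nabla\bar\xi|^2\le\E|\nabla\xi_G|^2\le km\cdot\frac9m=9k .
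\]
Let $\bar\nu=(\rho_0+\frac\kappa2\one_Q\bar\xi)\Gamma\in\cG$. Its density is within $3/\sqrt m$ of that of $\nu_{Q,G}$ in $L^1$, and its marginal on $H$ is that of $\nu_0$. This proves (a). Short attacks have bounded integrands, so Lemma~\ref{lem:short} also gives
\begin{equation}\label{eq:bar}
R(\theta;\nu_{Q,G})\ge R(\theta;\bar\nu)-C/\sqrt m .
\end{equation}
For (b), we take $\sigma=+$; the other case is symmetric.

\emph{Step 2: shifting an attack.} The measure $\nu_0$ is a product on $H\times H^\perp$. By freezing $\omega$ at a suitable value, any short attack can be replaced, without lowering $J_{\nu_0}$, by one that depends only on $x$. Let $v^\circ$ be any short attack of this kind. Write $x=(s,w)$ with $w\in H\cap\theta^\perp$. Let $b$ be the boundary of $v^\circ$, and let $\cC=\cC_b$ be its cone envelope in $H$. For $|a|\le\epsilon$, put
\[
v_a(s,w)=\big(\cC(s-a,w)+a\big)_+,\qquad \pi_a(s,w)=\one\{s\le b(w)+a\}-\gamma v_a(s,w).
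\]
The function $v_a(x)$ is $\epsilon$-Lipschitz in $x$, is $2$-Lipschitz in $a$, and is at most $2\epsilon$. Also $v_a(s,w)\ge s$ whenever $s\le b(w)+a$, so $\pi_a$ is a pointwise lower bound on the integrand of its payoff. Define
\[
F_0(a)=\int\pi_a\dd\nu_0,\qquad F_1(a)=\int_Q\pi_a\dd\Gamma .
\]
Since $\cC_+\le v^\circ$, we have $F_0(0)\ge J_{\nu_0}(v^\circ)$.

\emph{Step 3: $F_1$ increases at a constant rate.} Write $x_+=(s_+,w_+)$. Then $|s_+|\le\zeta|x_+|\le\eta/2$. If $|s|\le\eta/2$ and $|w-w_+|\le1/2$, then $|x-x_+|\le1$ and $|\ip{\theta_+}{x}|\le|s|+\zeta|x|\le\eta$. All such points therefore lie in $Q$.

We require $\epsilon_0\le\eta/4$, so that $|b(w)+a|\le\eta/2$. The Gaussian density on $H$ is bounded below on the unit ball around $x_+$. Hence the reward term of $F_1$ has difference quotients in $[2c_1,1]$, for a constant $c_1>0$ that does not depend on $\eta$. The penalty term has Lipschitz constant at most $2\gamma\Gamma(Q)\le4\gamma\eta$. We fix $\eta=c_1/(4\gamma)$ and obtain
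\begin{equation}\label{eq:F1}
c_1\le\frac{F_1(a')-F_1(a)}{a'-a}\le2\qquad(-\epsilon\le a<a'\le\epsilon).
\end{equation}

\emph{Step 4: symmetric shifts cost little under $\nu_0$.} We claim that
\begin{equation}\label{eq:F0}
F_0(a)+F_0(-a)-2F_0(0)\ge-Ca\big(\epsilon+\sqrt{a/\epsilon}\big)\qquad(0<a\le\epsilon).
\end{equation}
Let $f$ be the Lebesgue density of the marginal of $\nu_0$ on $H$. Since $\rho_0$ is bounded and Lipschitz, both $\int\sup_s|\partial_sf|\dd w$ and $\iint|\partial_sf|\dd s\dd w$ are at most $C$. By the first bound, the reward contributes at least $-Ca^2\ge-Ca\epsilon$ to the left side of \eqref{eq:F0}. By the second, the integral
\[
\int v_{\pm a}\dd\nu_0=\iint(\cC(s,w)\pm a)_+\,f(s\pm a,w)\dd s\dd w
\]
is within $Ca\epsilon$ of $\int(\cC\pm a)_+\dd\nu_0$. Moreover,
\[
(\cC+a)_++(\cC-a)_+-2\cC_+\le a\,\one\{|\cC|\le a\}.
\]
It thus suffices to show that for every $w$, the set $A=\{s:|\cC(s,w)|\le a\}$ has length at most $\epsilon+8\sqrt{a/\epsilon}$.

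Let $r>0$, and suppose that $s,s'\in A$ with $\epsilon+r\le s<s'$. Take a cone, with apex $(b(w'),w')$, that attains $\cC(s',w)$. Its value at $(s',w)$ is at least $-\epsilon$, and $b(w')\le\epsilon$. So $(s',w)$ is within distance $2$ of the apex, and so is the whole segment $[s,s']\times\{w\}$. On this segment the first coordinate exceeds $b(w')$ by at least $r$, so the cone decreases at rate at least $\epsilon r/2$. Hence
\[
a\ge\cC(s,w)\ge-a+\epsilon r(s'-s)/2,
\]
which gives $s'-s\le4a/(\epsilon r)$. The same argument applies on $(-\infty,-r]$, because $b\ge0$. So $A$ has length at most $\epsilon+2r+8a/(\epsilon r)$. Taking $r=2\sqrt{a/\epsilon}$ proves \eqref{eq:F0}.

\emph{Step 5: an attack that follows the hidden component.} Let $c_2=(c_1/60)^2$, $t=c_2/k$ and $h=O_t\bar\xi$. The function $h$ is odd and $|h|\le1$. By \eqref{eq:ou},
\[
\Lip(h)\le1/\sqrt{2t},\qquad\|h-\bar\xi\|_2\le\sqrt{9kt}=c_1/20 .
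\]
Put $\delta=\beta\epsilon/k$ for a constant $\beta\in(0,1)$, and define $\widetilde v(x,\omega)=v_{\delta h(\omega)}(x)$. With expectations over $\omega$,
\[
J_{\bar\nu}(\widetilde v)\ge\E F_0(\delta h)+\frac\kappa2\,\E\big[\bar\xi\,F_1(\delta h)\big].
\]
The law of $h$ is symmetric, so \eqref{eq:F0} gives $\E F_0(\delta h)\ge F_0(0)-C\delta(\epsilon+\sqrt\beta)$. Since $\E\bar\xi=0$, \eqref{eq:F1} gives
\[
\E\big[\bar\xi F_1(\delta h)\big]\ge\E\big[\bar\xi\,(F_1(\delta\bar\xi)-F_1(0))\big]-2\delta\|h-\bar\xi\|_1\ge\frac{c_1\delta}5-\frac{c_1\delta}{10}=\frac{c_1\delta}{10}.
\]

It remains to restore the Lipschitz constraint. The variables $x$ and $\omega$ are orthogonal, so
\[
\Lip(\widetilde v)\le\sqrt{\epsilon^2+4\delta^2\Lip(h)^2}\le\epsilon(1+\lambda),\qquad\lambda=\frac{\delta^2}{t\epsilon^2}=\frac{\beta\delta}{c_2\epsilon}.
\]
Thus $v=\widetilde v/(1+\lambda)$ is an attack, and $0\le\widetilde v-v\le2\epsilon\lambda=2\beta\delta/c_2$. Its penalty is at most that of $\widetilde v$. By \eqref{eq:density}, its reward is smaller by at most $4\beta\delta/c_2$. Altogether,
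\[
R(\theta;\bar\nu)\ge J_{\bar\nu}(v)\ge J_{\nu_0}(v^\circ)+\delta\Big(\frac{\kappa c_1}{20}-C\big(\epsilon+\sqrt\beta\big)\Big).
\]
Choose $\beta$ and $\epsilon_0$ so small that the bracket is at least $\kappa c_1/40$, and take the supremum over $v^\circ$. This gives $R(\theta;\bar\nu)\ge R(\theta;\nu_0)+4c_0\epsilon/k$, with $c_0=\beta\kappa c_1/160$. Finally, choose $C_0$ so large that the error term in \eqref{eq:bar} is at most $c_0\epsilon/k$. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
In this proof, $\Gamma$ denotes the given Gaussian measure and $W_2$ the quadratic Wasserstein distance. For a probability measure $\pi'$, define $\pi'O_t$ by $\int f\dd(\pi'O_t)=\int O_tf\dd\pi'$. The evolution variational inequality (\cite[Chapter~11]{ags}; see also \cite[Section~6]{bgl}) states that for probability measures $\pi,\pi'$ with finite second moments,
\begin{equation}\label{eq:evi}
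W_2^2(\pi'O_t,\pi)+2t\,\mathrm{KL}(\pi'O_t\,\|\,\Gamma)\le W_2^2(\pi',\pi)+2t\,\mathrm{KL}(\pi\,\|\,\Gamma).
\end{equation}

By scaling $f$, we may assume $\ell=1$. For $a>0$, define $U_af(z_0)=\sup_z\{f(z)-|z-z_0|^2/(2a)\}$. We first show that for every $\lambda>0$,
\begin{equation}\label{eq:tail}
\Gamma(A)\le e^{-\lambda},\qquad\text{where }A=\{U_aO_tf>U_af+t\lambda/a\}.
\end{equation}
Suppose that $\Gamma(A)>0$, and let $\pi=\Gamma(\cdot\mid A)$. For $z_0\in A$, let $T(z_0)$ be the first point $z$ of a fixed dense sequence for which
\[
O_tf(z)-\frac{|z-z_0|^2}{2a}>U_af(z_0)+\frac{t\lambda}a .
\]
The map $T$ is measurable, and $|T(z_0)-z_0|$ is bounded because $f$ is bounded. Let $\pi'$ be the image of $\pi$ under $T$. Integrating the last display gives
\[
\int f\dd(\pi'O_t)-\int U_af\dd\pi\ge\frac{W_2^2(\pi',\pi)}{2a}+\frac{t\lambda}a .
\]
On the other hand, $f(z)-U_af(z_0)\le|z-z_0|^2/(2a)$ for all $z$ and $z_0$. So the left side is at most $W_2^2(\pi'O_t,\pi)/(2a)$. By \eqref{eq:evi}, $\lambda\le\mathrm{KL}(\pi\,\|\,\Gamma)=\log(1/\Gamma(A))$, which proves \eqref{eq:tail}.

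Apply \eqref{eq:tail} for each $a\in\{t,2t,3t,\dots\}$, with $\lambda=3\log(1/t)+a$. Let $S$ be the complement of the union of the resulting sets $A$. Then $\Gamma(S^c)\le t^3\sum_{j\ge1}e^{-jt}\le t^2$.

Now let $z_0\in S$ and suppose that $f\le a_0+r$ everywhere. Since $r\le a/2+r^2/(2a)$, we have $U_af(z_0)\le a_0+a/2+h^2/(2a)$. Hence, for every $z$ and every $a$ in the grid,
\[
O_tf(z)\le U_af(z_0)+\frac{|z-z_0|^2}{2a}+\frac{t\lambda}a\le a_0+\frac a2+\frac{r(z)^2+\tau}{2a}+t .
\]
Choose $a$ between $\sqrt{r(z)^2+\tau}$ and $\sqrt{r(z)^2+\tau}+t$. The right side is then at most $a_0+\sqrt{r(z)^2+\tau}+2t=a_0+r(z)+\Delta(r(z))$.
\end{proof}

\end{document}
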